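# Quantum Inference for Deep Non-Linear Networks at Polynomial Cost and Fixed Working Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplitude encoding lets a quantum computer evaluate a neural network of width $N$ in time polylogarithmic in $N$, but the known methods pay a factor exponential in the number $k$ of non-linear layers. We show that this factor disappears when the quantum computer is given the allowance that classical hardware has: an error $\epsilon$ in each layer. For residual networks with smooth activations, fixed scale factors and activation vectors of bounded norm, we build a unitary circuit that encodes such a forward pass at cost $\mathrm{poly}(k,\log N,1/\epsilon)$. The network need not be stable and may be chaotic. We prove the same bound, with no measurements, for norm-preserving layers generated by an arbitrary Hermitian interaction on $x\otimes x$. Both results apply to strongly non-linear differential equations. Finally, we study data-dependent normalization. For the normalized residual blocks of Rattew et al. (2025), the cost is polynomial in the depth and the condition number. For normalized Kronecker layers, $2^k$ queries are necessary even when every layer is locally constant.

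## 1 Introduction

Much of the power of neural networks comes from depth, and depth is where quantum algorithms for them break down. A circuit that applies a non-linear map to an amplitude-encoded vector must call the circuit preparing that vector more than once. Stacking $k$ such maps therefore takes exponentially many calls. The same obstacle has limited quantum algorithms for non-linear dynamics since Leyton & Osborne (2008).

Rattew et al. (2025) give a coherent implementation of $k$ residual blocks at cost $O(\mathrm{polylog}(N/\epsilon)^k)$. They conclude that quantum computers are best suited to shallow networks. Their main open question is whether the exponential growth can be avoided while keeping polylogarithmic error dependence, and they suspect that it cannot.

There is a good reason for this suspicion. A deep network can amplify exponentially small differences between inputs, and a quantum algorithm cannot detect such differences (Abrams & Lloyd, 1998; Childs & Young, 2016). But a classical accelerator does not detect them either, because it rounds after every layer. What it returns is the exact output of a slightly perturbed network, which is the backward-error guarantee of Wilkinson (1963). We ask whether a quantum computer can match this guarantee at any depth.

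**Definition 1 (The Fixed-Precision Inference Problem).** Given layers $F_1,\dots,F_k$ and an input $x$, an *$\epsilon$-run* is a sequence $x_0,\dots,x_k$ with
$$\|x_0-x\|\le\epsilon,\qquad \|x_t-F_t(x_{t-1})\|\le\epsilon\quad(1\le t\le k).$$
The problem is to output circuits that encode the vectors of some $\epsilon$-run.

For example, if a classifier's decision survives all per-layer errors of size $\epsilon$, then any $\epsilon$-run gives that decision. If every $\epsilon$-run ends within $\kappa\epsilon$ of the exact output, then any run approximates that output. In dynamical systems, runs are called pseudo-orbits.

**Main Contributions.** The complexity depends on how the network controls the norm of its activation vectors. We consider three regimes.

- **Regime 1 (fixed scale factors).** Theorem 1 solves the problem at cost $\mathrm{poly}(k,\Lambda,\log N,1/\epsilon)$, where $\Lambda$ bounds the weights and the activation norms. It covers smooth activations, skip connections, gating, and the dense full-rank layer of Rattew et al. at every depth. It makes *no assumption on sensitivity*. The polynomial dependence on $1/\epsilon$ is necessary.
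- **Regime 2 (norm-preserving layers).** Theorem 2 gives polynomial cost for layers generated by any Hermitian interaction on $x\otimes x$. It needs no promise on the network and no measurements, and it outputs copies of the final vector.
- **Regime 3 (data-dependent normalization).** For the residual block of Rattew et al., normalization included, Theorem 3 gives cost polynomial in the depth and the condition number. Theorem 4 proves a $2^k$ lower bound for normalized Kronecker layers, at constant precision and with zero sensitivity.

**Comparison to Prior Work.** Table 1 lists the main guarantees. The iterations of Deiml & Peterseim (2024) also have cost exponential in the number of steps, and the review of Ji et al. (2026) lists polynomial dependence on depth as open. The exponential lower bounds of Liu et al. (2021), Lewis et al. (2024) and Brüstle & Wiebe (2024) concern the exact trajectory, so they do not apply to runs.

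| | Output | Cost in depth or time | Restriction on the dynamics |
|---|---|---|---|
| Rattew et al. (2025) | near the exact output | exponential | none |
| Carleman methods (Liu et al., 2021; Jennings et al., 2025) | near the exact output | polynomial | weak non-linearity |
| Bravyi et al. (2026) | mean under Gaussian noise, input variance $p$ | polynomial times $e^{2\lVert x\rVert^2/p}$ | preserves norm and volume |
| Theorem 1 | an $\epsilon$-run | polynomial | bounded norm |
| Theorem 2 | a random $\epsilon$-run | polynomial | Hermitian interaction |

*Table 1: Methods with cost polylogarithmic in $N$.*

Two earlier algorithms are close to Theorem 1. Kerenidis et al. (2020) replace each activation vector by an $\ell_\infty$ estimate, which can discard almost all of its $\ell_2$ mass. Andress et al. (2024) measure observables in order to freeze a state-dependent Hamiltonian, at a cost that grows with the number of observables. We also freeze a matrix, chosen by an $\ell_\infty$ estimate. Our matrices are not unitary, and their products may be exponentially large. The new ingredient is Lemma 4, which compresses the circuit after each layer. It combines history vectors (Berry, 2014), quantum ridge regression (Chakraborty et al., 2023), the penalized dynamics of data assimilation (Sasaki, 1970), and an energy-increment argument in the style of Frieze & Kannan (1999).

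Theorem 2 modifies the many-copy proposal of Lloyd et al. (2020). General mean-field estimates, such as that of Pickl (2011), require exponentially many copies in the evolution time. We show that polynomially many suffice for a run if copies are slowly discarded. Related work shows that decoherence prolongs classical behaviour (Hernández et al., 2023) and connects open bosonic systems to stochastic equations (Engel & Parker, 2023). Our estimate is independent of the dimension.

**Notation.** Let $N=2^n$ and $0<\epsilon\le1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms. Scalar functions act on vectors element-wise. Vectors are real except in Regime 2. The letters $C,c$ denote positive absolute constants. Oracles may be controlled and inverted, and each query counts as one gate.

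## 2 Quantum Matrix-Vector Arithmetic

Section 2.1 recalls standard tools. Section 2.2 contains the compression lemma.

### 2.1 Encodings and Sketches

**Definition 2 (Encoding and Cost).** A unitary circuit *encodes* a matrix or vector $M$ with *scale* $\alpha$ and *error* $\delta$ if $\alpha$ times its top-left block is within $\delta$ of $M$. We say that $M$ has *cost* $K$ if, for every $\delta$, we can build such a circuit with scale at most $K$, and with size and construction time at most $K\,\mathrm{polylog}(1/\delta)$.

Every object below is defined exactly by the oracles and by finite classical data. We can therefore make its encoding error negligible whenever we use it.

**Lemma 1 (Encoded Arithmetic; Gilyén et al., 2019).**

(a) Scales add under sums and multiply under products. Sizes add, up to the overhead of controls for sums. Taking adjoints preserves cost.

(b) If $M\succeq\lambda I$ has cost $K$, then $M^{-1}$ has cost $\mathrm{poly}(K,1/\lambda)$.

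(c) Suppose $M$ has cost $K$ and its non-zero singular values are at least $\lambda$. Its polar part, obtained by replacing those singular values by $1$, has an encoding of scale $1$ and cost $\mathrm{poly}(K,1/\lambda)$.

(d) If $M$ is Hermitian with cost $K$, then $e^{-iM}$ has an encoding of scale $1$ and cost $\mathrm{poly}(K)$.

These are Lemmas 52 and 53 and Theorems 41, 26 and 58 of the full version of that paper, with Lemma 22 for robustness. By (a), an explicitly listed sparse vector has cost polynomial in $n$, its sparsity and its norm. The same holds for a diagonal matrix that is constant outside a listed set of positions. Neither needs QRAM.

The next lemma is a form of $\ell_\infty$ tomography (Kerenidis et al., 2020).

**Lemma 2 (Sketching, Proof in Appendix A).** Let $u$ have cost $K$. In time $\mathrm{poly}(K,1/\theta,\log(1/p))$, with failure probability $p$, we can estimate $\|u\|$ or any given entry of $u$ to within $\theta$. We can also compute a *$\theta$-sketch* of $u$. This is a vector $y$ with at most $16\|u\|^2/\theta^2$ non-zero entries such that $\|y-u\|_\infty\le\theta$ and $\|y\|\le2\|u\|$.

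We use Lemma 2 polynomially often, so we may assume that all uses succeed.

### 2.2 Compression by Pinned Least Squares

Fix a matrix $L$, a vector $\mathbf b$ and a number $\gamma>0$. Define the energy
$$\mathcal E(X)=\|X\|^2+\gamma^{-2}\|LX-\mathbf b\|^2. \tag{1}$$
For a set $S$ of coordinates and a vector $v$ supported on $S$, let $X[S,v]$ be the minimizer of $\mathcal E$ among vectors that agree with $v$ on $S$. We call it a *pinned minimizer*.

**Lemma 3 (Pinned Minimizers, Proof in Appendix A).** If $L$ and $\mathbf b$ have cost $K$, then $X[S,v]$ has cost $\mathrm{poly}(K,|S|,\|v\|,1/\gamma)$.

The condition number of $L$ does not appear in this bound. The next lemma replaces any vector of moderate energy by a pinned minimizer with few pins.

**Lemma 4 (Compression).** Let $L$, $\mathbf b$ and $Z$ have cost $K$. Suppose $\mathcal E(Z)\le R^2$ with $R\ge1$, and let $0<\theta\le1$. In time $\mathrm{poly}(K,R,1/\theta,1/\gamma)$ we can find $S$ and $v$ such that $X=X[S,v]$ satisfies
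$$|S|\le 9(R^2+1)/\theta^2,\qquad \|X-Z\|_\infty\le\theta,\qquad \mathcal E(X)\le\mathcal E(Z)+1 .$$

*Proof.* Let $s=\lfloor9(R^2+1)/\theta^2\rfloor+1$, and let $\ell$ be a known bound on $\|L\|$. Put
$$\eta=\frac1{3R(1+\ell/\gamma)\sqrt s}\le\frac\theta3 .$$
Start with $S=\emptyset$ and repeat the following steps.

1. Compute a $(\theta/6)$-sketch of $X[S,v]-Z$.
2. If all its entries have modulus at most $5\theta/6$, stop. In this case $\|X[S,v]-Z\|_\infty\le\theta$.
3. Otherwise we have found $i$ with $|X[S,v]_i-Z_i|>2\theta/3$. Add $i$ to $S$, and let $v_i$ be an estimate of $Z_i$ to within $\eta$.

The index $i$ is new, since pinned entries are within $\eta$ of those of $Z$.

Let $X$ and $X'$ be consecutive minimizers. Then $X$ minimizes $\mathcal E$ on an affine space that contains $X'$. The linear term in the expansion of $\mathcal E(X')$ about $X$ therefore vanishes, and
$$\mathcal E(X')\ge\mathcal E(X)+\|X'-X\|^2\ge\mathcal E(X)+|v_i-X_i|^2\ge\mathcal E(X)+\theta^2/9 .$$
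Hence $\mathcal E(X[S,v])\ge|S|\theta^2/9$ throughout.

For an upper bound, suppose $|S|\le s$, and let $Z'$ be $Z$ with its entries on $S$ replaced by $v$. Then $\|Z'-Z\|\le\eta\sqrt s$. The function $\sqrt{\mathcal E}$ is $(1+\ell/\gamma)$-Lipschitz, so
$$\mathcal E(X[S,v])\le\mathcal E(Z')\le\Big(\sqrt{\mathcal E(Z)}+\frac1{3R}\Big)^2\le\mathcal E(Z)+1 .$$
The two bounds are incompatible when $|S|=s$, so the loop stops earlier. Each round takes polynomial time by Lemmas 2 and 3. ∎

The circuit for $Z$ is used only to find the pins. *The circuit for $X$ does not call it.* This removes the recursion behind the exponential cost.

## 3 Architectural Blocks

### 3.1 Regular Layers

Rattew et al. observe that a non-linear map can be written as a matrix that depends on the vector it acts on. We isolate the property of this dependence that we need.

**Definition 3 (Regular Layer).** Let $\Lambda\ge1$. A layer $F(x)=A(x)x+b$ is *$\Lambda$-regular* if $\|A(0)\|,\|b\|\le\Lambda$ and
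$$\|A(x)-A(y)\|\le\Lambda\|x-y\|_\infty\quad\text{for all }x,y. \tag{2}$$
We also require that $b$, and $A(y)$ for any listed $s$-sparse $y$, have cost $\mathrm{poly}(\Lambda,n,s,\|y\|)$.

**Lemma 5 (Examples, Proof in Appendix A).** The following layers are regular, with $\Lambda$ polynomial in their parameters.

(a) Encoded affine maps. These include convolutions, skip connections, and batch normalization with stored statistics.

(b) Efficiently computable activations $f$ with $f(0)=0$ and bounded $f',f''$, such as erf, tanh and GELU.

(c) Gates $(u,z)\mapsto(\mathrm{diag}(g(z))u,\,z)$ with $g$ Lipschitz and efficiently computable.

(d) The layer $x\mapsto W(x^2)$, where $\|W\|\le1$ and the dense matrix $W$ is held in the QRAM data structure of Rattew et al.

### 3.2 Hartree Layers

A layer that acts on the Kronecker square $x\otimes x$ need not satisfy (2). We consider the following norm-preserving family.

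**Definition 4 (Hartree Layer).** Let $U$ be a unitary on $\mathbb C^N$. Let $V$ be a Hermitian operator on $\mathbb C^N\otimes\mathbb C^N$ that commutes with the swap and has $\|V\|\le1$. Both are given by encodings of scale $1$. The layer maps $x$ to $z(1)$, where
$$i\dot z=(I\otimes z^\dagger)V(z\otimes z),\qquad z(0)=Ux .$$

We will simulate this layer on $\ell$ copies of $x$ using the Hamiltonian
$$H_\ell=\frac1{\ell-1}\sum_{i<j}V_{ij}.$$
The difficulty is that the copies become entangled. The next lemma shows that the correlations that drive this process are also the ones revealed by measuring a single copy.

**Lemma 6 (Loss and Recovery of Purity, Proof in Appendix B).** Consider a permutation-invariant state of $\ell\ge3$ registers, with one- and two-register marginals $\rho$ and $\rho^{(2)}$. Put
$$a=1-\mathrm{tr}\,\rho^2,\qquad D=\rho^{(2)}-\rho\otimes\rho,\qquad\Delta=\|D\|_F .$$

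(a) Under evolution by $H_\ell$, we have $|\dot a|\le C(\Delta+a^{3/2}+\sqrt{a\Delta})$.

(b) There is a fixed measurement of one register with the following property. The conditional marginal $\rho^+$ of any other register satisfies $\mathbb E\rho^+=\rho$ and
$$\sigma^2:=\mathbb E\|\rho^+-\rho\|_F^2\ge\Delta^2/9 .$$
In particular, the measurement lowers $a$ by $\sigma^2$ in expectation.

## 4 Architectures

We now prove the main result. Like a fixed-point processor, the algorithm either completes the forward pass or exhibits an overflow.

**Theorem 1 (Regular Networks of Any Depth).** Let $F_1,\dots,F_k$ be $\Lambda$-regular, and let the input $x$ have norm at most $\Lambda$ and cost $\mathrm{poly}(\Lambda,n)$. There is a quantum algorithm that runs in time $\mathrm{poly}(k,\Lambda,n,1/\epsilon)$ and, with probability at least $0.99$, outputs an index $t\le k$ and unitary encodings of an $\epsilon$-run $x_0,\dots,x_t$ of the first $t$ layers. The encodings have cost $\mathrm{poly}(k,\Lambda,n,1/\epsilon)$, and either $t=k$ or $\|x_t\|>\Lambda$.

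In particular, if all $\epsilon$-runs stay in the ball of radius $\Lambda$, the algorithm solves the fixed-precision inference problem.

*Proof.* Write $F_t(u)=A_t(u)u+b_t$, and set
$$R=10\Lambda^3\sqrt{k+1},\qquad\gamma=\frac\epsilon{2R},\qquad\theta=\frac\epsilon{2\Lambda(k+1)R}.$$
The algorithm records sketches $y_0,y_1,\dots$. The first $t$ of them define a linear operator $L_t$ on histories $X=(x_0,\dots,x_t)$ by
$$(L_tX)_0=x_0,\qquad(L_tX)_j=x_j-A_j(y_{j-1})x_{j-1}.$$
Let $\mathbf b_t=(x,b_1,\dots,b_t)$, and let $\mathcal E_t$ be the energy (1) for $L_t$ and $\mathbf b_t$. After stage $t$ we hold a history $X^{(t)}$ with
$$\mathcal E_t(X^{(t)})\le82(t+1)\Lambda^6,\qquad\|X^{(t)}_j-y_j\|_\infty\le(t-j+1)\theta\quad(j<t). \tag{3}$$
We start from $X^{(0)}=x$.

*Stage $t$.* Let $u$ be the last block of $X^{(t-1)}$. Estimate $\|u\|$ to within $\Lambda/2$. If the estimate exceeds $3\Lambda/2$, then $\|u\|>\Lambda$, and we output $X^{(t-1)}$. Otherwise $\|u\|\le2\Lambda$. Compute a $\theta$-sketch $y_{t-1}$ of $u$ and form
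$$Z=\big(X^{(t-1)},\ A_t(y_{t-1})u+b_t\big).$$
By (2), $\|A_t(y_{t-1})\|\le4\Lambda^2$. Thus $\|L_t\|\le5\Lambda^2$, and the new block has norm at most $9\Lambda^3$. The new block also satisfies its linear equation exactly, so
$$\mathcal E_t(Z)\le\mathcal E_{t-1}(X^{(t-1)})+81\Lambda^6\le R^2 .$$
Apply Lemma 4 to $Z$ and call the result $X^{(t)}$. The energy rises by at most $1$ and each entry moves by at most $\theta$. This proves (3).

*Correctness.* Let $X^{(t)}=(x_0,\dots,x_t)$. By (3), $\|X^{(t)}\|\le R$ and $\|L_tX^{(t)}-\mathbf b_t\|\le\gamma R=\epsilon/2$. In particular $\|x_0-x\|\le\epsilon/2$. For $j\ge1$,
$$\|x_j-F_j(x_{j-1})\|\le\frac\epsilon2+\|A_j(y_{j-1})-A_j(x_{j-1})\|\,\|x_{j-1}\|\le\frac\epsilon2+\Lambda(k+1)\theta R=\epsilon .$$
So every $X^{(t)}$ is an $\epsilon$-run.

*Cost.* Each sketch has at most $64\Lambda^2/\theta^2$ entries and norm at most $4\Lambda$. Hence $L_t$ and $\mathbf b_t$ have polynomial cost. For $t\ge1$, the vector $X^{(t)}$ is a pinned minimizer with $O(R^2/\theta^2)$ pins and $\|v\|\le R$. By Lemma 3, its cost is bounded by one polynomial in $k,\Lambda,n,1/\epsilon$, the same for every $t$. The circuit for $Z$ uses the circuit for $X^{(t-1)}$ at most twice and is discarded at the end of the stage. Each of the $k$ stages therefore takes polynomial time. ∎

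Compression may change the earlier blocks substantially in $\ell_2$ norm. The proof never compares them with the exact trajectory, which is why sensitivity plays no role. The pins keep the revised history close enough in $\ell_\infty$ for the frozen matrices to remain valid.

### 4.1 Key Results under Differing Forms of Normalization

**Regime 1: Fixed Scale Factors.** The following consequences of Theorem 1 are proved in Appendix A.

**Corollary 1 (Deep Residual Networks).** Let $F_t(x)=A_tx+B_tf(W_tx+c_t)+b_t$. Suppose that the matrices, biases and input have norm and cost at most $\Lambda$. Suppose that $f$ is as in Lemma 5(b) with $|f'|,|f''|\le\Lambda$, and that all $\epsilon$-runs stay in the ball of radius $\Lambda$. Then fixed-precision inference costs $\mathrm{poly}(k,\Lambda,n,1/\epsilon)$.

If also $\|x_k\|\ge1/\Lambda$, measuring the output encoding gives any number of independent class labels from the same run, each at polynomial cost.

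**Corollary 2 (Completeness).** Consider regular networks given by explicit circuits, with $k,\Lambda,1/\epsilon\le\mathrm{poly}(n)$ and all $\epsilon$-runs bounded by $\Lambda$. Let $\Pi$ project the first qubit onto $|1\rangle$. It is promise-BQP-complete to distinguish the case where all $\epsilon$-runs have $\|\Pi x_k\|\ge2/3$ from the case where all have $\|\Pi x_k\|\le1/3$.

So, unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no network in this class performs the non-linear search of Abrams & Lloyd (1998) while tolerating arbitrary inverse-polynomial errors.

**Corollary 3 (Strongly Non-Linear Differential Equations).** Let $F$ be $\Lambda$-regular and $x$ be as in Theorem 1. Call a curve an *$\epsilon$-solution* if $\|z(0)-x\|\le\epsilon$ and $\|\dot z-F(z)\|\le\epsilon$ almost everywhere. Suppose that all $\epsilon$-solutions on intervals $[0,T']$ with $T'\le T$ stay in the ball of radius $\Lambda$. Then we can encode the nodes of a piecewise-linear $\epsilon$-solution on $[0,T]$ at cost $\mathrm{poly}(T,\Lambda,n,1/\epsilon)$.

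This requires no dissipation, no smallness of the non-linearity, and no bound on Lyapunov exponents.

The dependence on $1/\epsilon$ in Theorem 1 cannot be polylogarithmic. Take the scalar layer $F(u)=\tanh4u$ and the input $2\epsilon$, with $\epsilon\le1/4$. We have $F(u)\ge\min(3u,3/4)$ for $u\ge0$, so every run satisfies $x_t\ge\min(2^t\epsilon,1/2)$. The input $-2\epsilon$ gives the opposite signs. Thus $\lceil\log_2(1/\epsilon)\rceil$ layers distinguish two input oracles at distance $O(\epsilon)$. This takes $\Omega(1/\epsilon)$ queries by the hybrid argument (Bennett et al., 1997).

**Regime 2: Norm-Preserving Layers.** Here the circuit evolves many copies under $H_\ell$ and sets one copy aside after each short time step.

**Theorem 2 (Hartree Networks of Any Depth, Proof in Appendix B).** Let $F_1,\dots,F_k$ be arbitrary Hartree layers, let $x$ be a unit vector, and let $m\ge1$. There is a unitary circuit of size $\mathrm{poly}(k,m,n,1/\epsilon)$ that acts on $O(k(k+m)^5/\epsilon^5)$ copies of $x$ and on ancillas. It leaves its first $m$ registers within trace distance $\epsilon$ of
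$$\int(x_kx_k^\dagger)^{\otimes m}\,d\mu(x_0,\dots,x_k),$$
where $\mu$ is a probability measure on $\epsilon$-runs of unit vectors.

All $m$ copies belong to the same run. In physical terms, slow particle loss keeps the mean-field description of $\ell$ bosons valid, in the sense of runs, for times of order $\ell^{1/6}$. This holds in every dimension and for every bounded interaction.

**Regime 3: Data-Dependent Normalization.** Division by $\|x\|$ is not a regular layer, because the $\ell_2$ norm can be carried entirely by small entries. We handle the normalized block of Rattew et al. by a different method, which does depend on sensitivity.

**Theorem 3 (Normalized Residual Networks, Proof in Appendix C).** Let
$$F_t(u)=\frac{u+f(W_tu)}{\|u+f(W_tu)\|},\qquad f(z)=\mathrm{erf}(4z/5),\qquad\|W_t\|\le1 .$$
Suppose the $W_t$ and the unit input are given by encodings of constant scale. Let $J_t$ be the Jacobian of $F_t$ on the exact forward pass, and let $\kappa\ge1$ be a known bound on all $\|J_t\cdots J_s\|$. Then, with probability at least $0.99$, we can encode the exact output to within $\epsilon$ at total cost $\mathrm{poly}(k,\kappa,n,1/\epsilon)$.

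For this architecture, exponential cost can therefore be necessary only when gradients explode. For normalized Kronecker layers it is necessary even when they do not.

**Theorem 4 (Normalized Kronecker Layers, Proof in Appendix D).** For $n\ge3k+10$ there is a family of networks with layers
$$F_t(u)=\frac{B_t(u\otimes u)}{\|B_t(u\otimes u)\|},$$
in which the unit input and the $B_t$ have exact encodings of scale $1$, with the following properties.

(a) Within distance $1/2$ of its exact input, each layer is constant and its denominator is at least $1/4$.

(b) Any algorithm that, on every member, prepares the normalized output of a $1/10$-run with probability at least $1/2$ makes at least $2^k$ queries.

This lower bound involves neither sensitivity nor decay of norms. It comes from no-cloning: each copy of a layer's output consumes two copies of its input.

## 5 Conclusion

At a fixed working precision, non-linear activations do not force a cost exponential in depth. Regular networks of bounded norm can be run in polynomial time by recompressing their history after each layer. Hartree networks can be run in polynomial time by discarding copies. Neither result assumes stability. An exponential cost does remain when Kronecker products are combined with renormalization.

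## 6 Future Work

We have not settled the normalized block of Rattew et al. without a condition number, and we do not know whether its $\epsilon$-runs can always be prepared in polynomial time. As in their work, the norm bound means that only polynomially many entries lie far from the linear range of the activation at any layer. ReLU is not covered. Our exponents are large and have not been optimized. Finally, the runs we produce are not those of a prescribed noise model, and sampling from such a model is a natural next problem.

# Technical Appendices

## A Regular Networks

**Proof of Lemma 2.** Take an encoding of scale $\alpha$ and error much smaller than $\theta$. Hadamard tests estimate entries, and the probability that the ancillas read zero estimates the norm. Measuring the encoded state returns any given index with $|u_i|\ge\theta$ with probability at least $(\theta/2\alpha)^2$. There are at most $\|u\|^2/\theta^2$ such indices, so polynomially many samples find them all.

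Estimate each sampled entry to within $\theta/4$, and keep the estimates of modulus at least $\theta/2$. An omitted entry has $|u_i|<\theta$. A kept entry has $|u_i|\ge\theta/4$, and hence $|y_i|\le2|u_i|$. The three properties follow. ∎

**Proof of Lemma 3.** Let $Q$ project onto the coordinates outside $S$, and put $M=LQ$. Writing $X=v+z$ with $z=Qz$, we must minimize $\gamma^2\|z\|^2+\|Mz-(\mathbf b-Lv)\|^2$. The unconstrained minimizer lies in the range of $M^T$, so it satisfies $z=Qz$. Therefore
$$X[S,v]=v+(M^TM+\gamma^2I)^{-1}M^T(\mathbf b-Lv).$$
Now apply Lemma 1(a,b). ∎

**Proof of Lemma 5.** In (a), $A$ is constant. In (b), take $A(x)=\mathrm{diag}(g(x))$ with
$$g(z)=f(z)/z=\int_0^1f'(sz)\,ds .$$
This function is bounded by $\sup|f'|$ and has Lipschitz constant at most $\sup|f''|$. For sparse $y$, the matrix $A(y)$ equals $g(0)I$ outside the support of $y$. Part (c) is the same. In (d), take $A(x)=W\mathrm{diag}(x)$. Then $A(y)=\sum_jy_jw_je_j^T$ has $s$ terms, and the data structure encodes each column $w_j$. ∎

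**Proof of Corollary 1.** Split each block into two layers on $\mathbb R^{2N}$:
$$(x,z)\mapsto(x,\,W_tx+c_t),\qquad(x,z)\mapsto(A_tx+B_tf(z)+b_t,\,0).$$
Both are $4\Lambda^2$-regular, and the second is $2\Lambda^2$-Lipschitz. Take an $\epsilon/(3\Lambda^2)$-run of the split network. Its first components at even times form an $\epsilon$-run of the original network, so they have norm at most $\Lambda$. All its vectors then have norm at most $4\Lambda^2$. Apply Theorem 1 with $4\Lambda^2$ in place of $\Lambda$. ∎

**Proof of Corollary 2.** For membership, apply Theorem 1 and estimate $\|\Pi x_k\|$ by Lemma 2. For hardness, take a circuit of $k$ Hadamard and Toffoli gates with error probability at most $0.01$ (Shi, 2003), and use its gates as linear layers. With $\epsilon=1/(10(k+1))$, every run stays within $0.1$ of the exact one. ∎

**Proof of Corollary 3.** Choose a step $h\le\epsilon/(40\Lambda^5)$ that divides $T$, and consider $(h\epsilon/2)$-runs of the $2\Lambda$-regular layer $u\mapsto u+hF(u)$. We have $\|F\|\le3\Lambda^3$ on the ball of radius $\Lambda$, and $F$ is $5\Lambda^2$-Lipschitz on the ball of radius $2\Lambda$.

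A segment that starts at a node of norm at most $\Lambda$ therefore has length at most $4h\Lambda^3$. Along it, $\|\dot z-F(z)\|\le\epsilon/2+20h\Lambda^5\le\epsilon$. By induction and the hypothesis, all nodes have norm at most $\Lambda$ and the interpolant is an $\epsilon$-solution. Apply Theorem 1. ∎

## B Hartree Networks

Use the notation of Lemma 6. Let $P$ project onto a top eigenvector of $\rho$, and put $Q=I-P$. The top eigenvalue is at least $\mathrm{tr}\,\rho^2$, so $\mathrm{tr}(Q\rho)\le a$. By a union bound, the $m$-register marginal satisfies $\mathrm{tr}(P^{\otimes m}\rho^{(m)})\ge1-ma$. Hence
$$\|\rho-P\|_1\le2a,\qquad\|\rho^{(m)}-P^{\otimes m}\|_1\le2\sqrt{ma},\qquad\|D\|_1\le7\sqrt a. \tag{4}$$
Under $H_\ell$,
$$\dot\rho=-i\,\mathrm{tr}_2[V,\rho^{(2)}]=G(\rho)-i\,\mathrm{tr}_2[V,D],\qquad G(\rho):=-i\,\mathrm{tr}_2[V,\rho\otimes\rho]. \tag{5}$$
On pure states, $\dot\rho=G(\rho)$ is the flow of Definition 4. Only $2\ell-3$ terms of $H_\ell$ touch the first two registers, so $\|\dot\rho^{(2)}\|_1\le4$. Thus $\|\dot\rho\|_1\le2$ and $\|\ddot\rho\|_1\le8$.

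**Proof of Lemma 6(a).** We use the projector decomposition of Pickl (2011). Since $\rho\otimes\rho$ commutes with $\rho\otimes I$, equation (5) gives
$$\dot a=2i\,\mathrm{tr}\big([\rho\otimes I,V]D\big).$$
By (4), replacing $\rho\otimes I$ by $P\otimes I$ changes this by $O(a^{3/2})$. Next, $[P\otimes I,V]=\sum_{j=1}^3(K_j-K_j^\dagger)$, where
$$K_1=(P\otimes P)V(Q\otimes I),\quad K_2=(P\otimes Q)V(Q\otimes P),\quad K_3=(P\otimes Q)V(Q\otimes Q).$$

The operator $K_1$ has rank at most one and norm at most one. So $|\mathrm{tr}(K_1D)|\le\Delta$.

Conjugation by the swap sends $K_2$ to $K_2^\dagger$ and fixes $D$. So these two terms cancel.

For $K_3$, note that $\mathrm{tr}(K_3(\rho\otimes\rho))=0$, because $\rho$ commutes with $P$. Both partial traces of $D$ vanish, so $\mathrm{tr}((Q\otimes Q)D)=\mathrm{tr}((P\otimes P)D)\le\Delta$. By Cauchy–Schwarz,
$$|\mathrm{tr}(K_3D)|^2\le\mathrm{tr}\big((P\otimes Q)\rho^{(2)}\big)\,\mathrm{tr}\big((Q\otimes Q)\rho^{(2)}\big)\le a(a^2+\Delta).$$
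Adding the contributions proves the bound. ∎

**Proof of Lemma 6(b).** Removing correlations by conditioning follows Brandão & Harrow (2013), and the fourth-moment estimate follows Ambainis & Emerson (2007).

Let $g$ be a standard complex Gaussian vector, with expectation denoted $\mathbb E_g$. Since $\mathbb E_g\,gg^\dagger=I$, the operators $gg^\dagger$ define a measurement. Its outcome has density $w=g^\dagger\rho g$ with respect to the Gaussian law, and
$$\rho^+=\rho+Y/w,\qquad Y=\mathrm{tr}_2\big(D(I\otimes gg^\dagger)\big).$$
As $\mathbb E_gY=\mathrm{tr}_2D=0$, we have $\mathbb E\rho^+=\rho$. As $\mathbb E_gw=1$, Cauchy–Schwarz gives
$$\sigma^2=\mathbb E_g\big[\|Y\|_F^2/w\big]\ge(\mathbb E_g\|Y\|_F)^2 .$$

Expand $D=\sum_jE_j\otimes D_j$ in an orthonormal Hermitian basis $E_j$. Each $D_j$ is Hermitian and traceless, and $\|Y\|_F^2=\sum_j(g^\dagger D_jg)^2$. In an eigenbasis of $D_j$, the form $g^\dagger D_jg$ is a weighted sum of independent centred exponential variables. Its second moment is $\|D_j\|_F^2$, and its fourth moment is $3\|D_j\|_F^4+6\,\mathrm{tr}D_j^4\le9\|D_j\|_F^4$.

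Therefore $\mathbb E_g\|Y\|_F^2=\Delta^2$, and Cauchy–Schwarz gives $\mathbb E_g\|Y\|_F^4\le9\Delta^4$. Hölder's inequality yields $\mathbb E_g\|Y\|_F\ge\Delta/3$. Finally, $\mathbb E\|\rho^+\|_F^2=\|\rho\|_F^2+\sigma^2$. ∎

**Proof of Theorem 2.** Put $\alpha=(c\epsilon/(k+m))^2$, $r=\lceil\alpha^{-5/2}\rceil$ and $h=1/r$.

*The circuit.* Start with $kr+m+2$ active copies of $x$. For layer $t$, apply $U_t$ to every active copy and then perform $r$ steps. In each step, evolve the $\ell$ active copies under $H_\ell$ for time $h$, and retire the last copy. By Lemma 1(d), this circuit can be implemented in polynomial size with total error $\epsilon/4$. We analyse the exact circuit.

Retired copies are never touched again. We may therefore suppose that each is measured as in Lemma 6(b), without changing the output state. Given the outcomes, the active state remains permutation-invariant. Write $\rho_j^-,a_j^-,\Delta_j$ for the quantities just before measurement $j$, and $\rho_j,a_j$ for those just after. Let $\sigma_j^2$ be the conditional variance in that measurement. We have $a_0=0$, and the $U_t$ do not change $a$.

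*The state stays nearly pure.* Suppose $a_{j-1}\le\alpha$. Then $a_j^-\le\alpha+4h\le5\alpha$. Expand $a$ about the end of the step, and use Lemma 6(a) with $\sqrt{\alpha\Delta}\le\alpha^{3/2}+\Delta/\sqrt\alpha$. This gives
$$a_j^--a_{j-1}\le Ch\big(\alpha^{3/2}+\Delta_j/\sqrt\alpha+h\big)\le\frac{\Delta_j^2}{18}+C'\Big(h\alpha^{3/2}+\frac{h^2}\alpha\Big).$$
Since $h\le\alpha^{5/2}$, Lemma 6(b) implies
$$\mathbb E[a_j-a_{j-1}\mid\text{past}]\le-\tfrac12\sigma_j^2+Ch\alpha^{3/2}.$$
Let $\tau$ be the first $j$ with $a_j>\alpha$, or $kr$ if there is none. Summing up to $\tau$,
$$\mathbb E a_\tau+\tfrac12\,\mathbb E\sum_{j\le\tau}\sigma_j^2\le Ck\alpha^{3/2}.$$
The martingale $M_j=\sum_{i\le\min(j,\tau)}(\rho_i-\rho_i^-)$ thus satisfies $\mathbb E\|M_{kr}\|_F^2\le2Ck\alpha^{3/2}$. By Markov's and Doob's inequalities, with probability $1-O(k\sqrt\alpha)$,
$$a_j\le\alpha\quad\text{and}\quad\|M_j\|_F\le\sqrt\alpha\qquad\text{for all }j\le kr. \tag{6}$$

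*The conditional states form a run.* Assume (6), and let $P_j$ be the top eigenprojector of $\rho_j$. Fix a layer $t$ and put $j_0=(t-1)r$. In this paragraph only, take $\rho_{j_0}$ and $P_{j_0}$ after $U_t$ has been applied. By (4) and (5), each step of the layer satisfies
$$\rho_j=\rho_{j-1}+hG(\rho_{j-1})+M_j-M_{j-1}+O(h\sqrt\alpha)$$
in Frobenius norm. The map $G$ is $4$-Lipschitz in trace norm on states. Summing and using (4) again,
$$P_j=P_{j_0}+h\sum_{i=j_0}^{j-1}G(P_i)+O(\sqrt\alpha)\qquad(j_0\le j\le j_0+r).$$
The exact flow from $P_{j_0}$ consists of pure states and satisfies the same relation with error $O(h)$. On differences of pure states, $\|\cdot\|_1=\sqrt2\|\cdot\|_F$. The discrete Gronwall inequality over unit time shows that $P_{tr}$ is within $O(\sqrt\alpha)$ of the exact flow.

Take $x_0=x$, and let $x_t$ be a unit vector in the range of $P_{tr}$. Choosing the phases successively gives $\|x_t-F_t(x_{t-1})\|\le C\sqrt\alpha\le\epsilon$. Let $\mu$ be the law of this run conditioned on (6). By (4), the output is within trace distance $O(k\sqrt\alpha)+\sqrt{m\alpha}\le\epsilon/2$ of the stated mixture. ∎

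## C Normalized Residual Networks

**Proof of Theorem 3.** We confine the history to a subspace of dimension $k+1$ and carry an orthonormal basis of it from layer to layer. Write $x_t^*$ for the exact activations, and put $\theta=c\epsilon/(k^5\kappa^2)$.

*Runs are accurate.* Since $|f'|\le0.91$, the denominator of $F_t(u)$ is at least $0.09\|u\|$. Near the unit sphere, $F_t$ therefore has first and second derivatives bounded by absolute constants. The deviations $e_t=x_t-x_t^*$ of a $\delta$-run satisfy $e_t=J_te_{t-1}+O(\delta+\|e_{t-1}\|^2)$. By induction,
$$\|e_t\|\le Ck\kappa\delta\qquad\text{whenever }\delta\le c'/(k\kappa)^2, \tag{7}$$
for a small absolute constant $c'$.

*Freezing a layer.* For $u$ near the sphere, put $z=W_tu$, $\nu=\|u+f(z)\|$ and $\phi(z)=f(z)-zf'(z)$, element-wise. Then $F_t(u)=D_t(u)u+s_t(u)$, where
$$D_t(u)=\nu^{-1}\big(I+\mathrm{diag}(f'(z))W_t\big),\qquad s_t(u)=\nu^{-1}\phi(z).$$
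Both are bounded and $O(1)$-Lipschitz in $u$.

Let $y$ be a $\theta$-sketch of $z$. Then $\|f'(z)-f'(y)\|_\infty=O(\theta)$. Since $|\phi'(\zeta)|\le C|\zeta|$, we also have $\|\phi(z)-\phi(y)\|\le C\theta(\|z\|+\|y\|)=O(\theta)$. Estimating the norm of $u+\mathrm{diag}(f'(y))W_tu+\phi(y)$ gives $\nu$ to within $O(\theta)$.

From an encoding of $u$ we thus obtain $D_t$ and $s_t$ within $O(\theta)$ of $D_t(u)$ and $s_t(u)$. Their circuits use only $W_t$ and classical data. Set $D_0=0$ and $s_0=x$.

*The subspaces.* On tuples $(u_0,\dots,u_k;\lambda_0,\dots,\lambda_k)$ with $u_j\in\mathbb R^N$ and $\lambda_j\in\mathbb R$, define a matrix $M_t$ with block rows
$$u_j-D_ju_{j-1}-\lambda_js_j\quad(j\le t),\qquad u_j\quad(j>t).$$
Its kernel $\mathcal V_t$ has dimension $k+1$. In particular, $\mathcal V_{-1}$ is the coordinate space of the $\lambda_j$.

We claim that $M_t$ has a right inverse of norm $O(k^3\kappa)$. First take the exact data $D_j=D_j(x_{j-1}^*)$ and $s_j=s_j(x_{j-1}^*)$. For these,
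$$J_j=(I-x_j^*x_j^{*T})D_j,\qquad x_j^*=D_jx_{j-1}^*+s_j .$$
Given a unit right-hand side $(r_j)$, set $e_0=r_0$ and $\beta_0=0$. For $1\le j\le t$, put
$$e_j=J_je_{j-1}+r_j,\qquad\beta_j=\beta_{j-1}+x_j^{*T}D_je_{j-1},\qquad\lambda_j=\beta_{j-1}.$$
Let the other $\lambda_j$ be zero. Let $u_j=e_j+\beta_jx_j^*$ for $j\le t$, and $u_j=r_j$ for $j>t$. Substitution shows that row $j$ equals $r_j$. Moreover, $\|e_j\|=O(k\kappa)$ and $|\beta_j|=O(k^2\kappa)$, which proves the claim for the exact data.

By the choice of $\theta$, the claim persists when each $D_j$ and $s_j$ is changed by $O(k^2\kappa\theta)$. The projector onto $\mathcal V_t$ is
$$\Pi_t=I-M_t^T(M_tM_t^T)^{-1}M_t,$$
so it has polynomial cost by Lemma 1(b).

*Transport.* The space $\mathcal V_t$ is the graph over $\mathcal V_{t-1}$ of the map $(u;\lambda)\mapsto D_tu_{t-1}+\lambda_ts_t$. This map has norm $O(1)$ and takes values in block $t$, which is orthogonal to $\mathcal V_{t-1}$. Hence $\Pi_t\Pi_{t-1}$ has $k+1$ non-zero singular values, all $\Omega(1)$. Its polar part $T_t$ maps $\mathcal V_{t-1}$ isometrically onto $\mathcal V_t$.

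By Lemma 1(c), each $T_t$ has scale $1$ and polynomial cost. Its circuit does not call the other $T_j$. The isometry $E_t=T_t\cdots T_0:\mathbb R^{k+1}\to\mathcal V_t$ therefore also has scale $1$ and polynomial cost.

*The algorithm.* We maintain a classical vector $\xi_t\in\mathbb R^{k+1}$ such that the blocks $u_0,\dots,u_t$ of $E_t\xi_t$ form a $C(t+1)\theta$-run. Start with $\xi_{-1}=0$. At stage $t$:

1. If $t\ge1$, compute $D_t$ and $s_t$ from block $t-1$ of $E_{t-1}\xi_{t-1}$.
2. Form $Z\in\mathcal V_t$ from $E_{t-1}\xi_{t-1}$ by setting $\lambda_t=1$ and $u_t=D_tu_{t-1}+s_t$.
3. Let $\xi_t$ estimate the $k+1$ entries of $E_t^TZ$ to Euclidean accuracy $\theta$.

By (7), the data from step 1 are within $O(k^2\kappa\theta)$ of the exact data, as required above. The new block has residual $O(\theta)$. Since $\|E_t\xi_t-Z\|\le\theta$, step 3 changes each residual by $O(\theta)$. This preserves the invariant, and $\|\xi_t\|=O(\sqrt k)$. By (7), block $k$ of $E_k\xi_k$ is within $O(k^2\kappa\theta)\le\epsilon$ of $x_k^*$. ∎

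## D The Lower Bound

**Proof of Theorem 4.** Choose independent uniform signs $z_{t,i}$, and let $\psi_t=N^{-1/2}\sum_iz_{t,i}|i\rangle$ for $0\le t\le k$. The input is $\psi_0$, and
$$B_t=\psi_t(\psi_{t-1}\otimes\psi_{t-1})^T .$$
Then $B_t(u\otimes u)=\langle\psi_{t-1},u\rangle^2\psi_t$, which proves (a). It also shows that the normalized output of every $1/10$-run has squared overlap at least $0.99$ with $\psi_k$.

*The oracles.* Put $u_0=|0\rangle|0\rangle|0\rangle$ and $u_t=|0\rangle|\psi_{t-1}\rangle|\psi_{t-1}\rangle$ for $t\ge1$. Put $w_t=|1\rangle|\psi_t\rangle|0\rangle$. The reflection
$$O_t=I-(u_t-w_t)(u_t-w_t)^\dagger,$$
followed by a flip of the first qubit, encodes the input if $t=0$ and $B_t$ otherwise. We allow a query to select $t$ in superposition.

*A weight that is almost conserved.* Defer all measurements. As in Zhandry (2019), regard the algorithm's state as a function of the signs, with the mean-square norm. Expand it in the characters $\prod_t\prod_{i\in S_t}z_{t,i}$, and give such a character the weight $\sum_t2^t|S_t|$. Let $\mathcal H_q$ be the space of states supported on weights at most $q$, with $\mathcal H_q=\{0\}$ for $q<0$. Gates other than queries preserve each $\mathcal H_q$.

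Tensoring with $\psi_t$ maps $\mathcal H_q$ into $\mathcal H_{q+2^t}$. Contraction with $\psi_t$ is the map
$$\sum_i|i\rangle\Psi_i\mapsto N^{-1/2}\sum_iz_{t,i}\Psi_i .$$
It is the sum of a part that removes $i$ from $S_t$ and a part that inserts it. On $\mathcal H_q$, each Fourier coefficient of the inserting part is $N^{-1/2}$ times a sum of at most $q+1$ input coefficients. Each input coefficient is used at most once. By Cauchy–Schwarz, this part has norm at most
$$\delta_q=\sqrt{(q+1)/N}.$$
So contraction maps unit vectors of $\mathcal H_q$ to within $\delta_q$ of $\mathcal H_{q-2^t}$.

For $t\ge1$, it follows that $u_t^\dagger$ and $w_t^\dagger$ both map unit vectors of $\mathcal H_q$ to within $2\delta_q$ of $\mathcal H_{q-2^t}$. Both $u_t$ and $w_t$ map that space back into $\mathcal H_q$. For $t=0$, the same argument ends in $\mathcal H_{q+1}$. Expanding $O_t-I$ into four terms, we find that a query maps unit vectors of $\mathcal H_q$ to within $8\delta_q$ of $\mathcal H_{q+1}$. Different values of $t$ act on orthogonal subspaces, so this also holds for queries in superposition.

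*Conclusion.* The initial state lies in $\mathcal H_0$. After $T<2^k$ queries, the state is within $8T\sqrt{T/N}$ of $\mathcal H_T$. Since $\mathcal H_{T-2^k}=\{0\}$, contracting the output register with $\psi_k$ leaves a vector of norm at most
$$8T\sqrt{T/N}+\delta_T\le9\sqrt{2^{3k}/N}\le9/32 .$$
The mean squared overlap of the output with $\psi_k$ is therefore below $0.08$. A successful algorithm would achieve at least $0.99/2$, which proves (b). ∎
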